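\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\bs}{\bar{\sigma}}
\newcommand{\hs}{\hat{\sigma}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\textbf{Counting Iterations in Continuous Search Spaces:\\
A Short Proof of the Hitting Time Bounds\\
for the (1+1)-ES with 1/5 Success Rule}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Akimoto,
Auger and Glasmachers that the (1+1) Evolution Strategy with one-fifth
success rule needs $\Theta(d\log(\|m_0\|/\epsilon))$ iterations in
expectation to come within distance $\epsilon$ of the optimum of the
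$d$-dimensional sphere function. For the upper bound we count iterations
with well and badly adapted step size separately. This recovers the
original non-asymptotic bound with its exact constants, and needs neither
a joint potential nor a truncated process. The lower bound follows from
one change of variables in a Gaussian integral, and improves the original
one by a factor of four.
\end{abstract}

\section{Introduction}

An evolution strategy with a working step size control should gain a
constant factor in accuracy every $\Theta(d)$ iterations, where $d$ is the
dimension. For the (1+1)-ES on the sphere function $f(x)=\|x\|^2$,
Akimoto, Auger and Glasmachers \cite[Theorem~3]{AAG} made this precise by
bounding the expected hitting time from both sides in finite dimension.
Their proof rests on two drift theorems for unbounded processes, a long
case analysis of the truncated drift of a potential function, and an
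estimate for the hit-and-run algorithm.

Here we prove the same theorem without these tools. Beyond conditional
expectations and basic integration, we use only the law of large numbers.

\paragraph{The (1+1)-ES}
The algorithm is the version of Rechenberg's rule \cite{Rechenberg} due to
Kern et al.\ \cite{Kern}. It has a parameter $\alpha>1$ and starts from
$\theta_0=(m_0,\sigma_0)\in\R^d\times\R_{>0}$. In iteration
$t=0,1,2,\dots$ it draws $x_t\sim\Normal(m_t,\sigma_t^2I)$ and sets
\[
 (m_{t+1},\sigma_{t+1})=
 \begin{cases}
  (x_t,\ \alpha\sigma_t) & \text{if } \|x_t\|\le\|m_t\| \quad\text{(success)},\\
  (m_t,\ \alpha^{-1/4}\sigma_t) & \text{otherwise.}
 \end{cases}
\]
Given a target $0<\epsilon<\|m_0\|$, we study the hitting time
$T_\epsilon=\min\{t:\|m_t\|\le\epsilon\}$. The logarithmic distance to be
covered is $L=\log(\|m_0\|/\epsilon)$.

\paragraph{Counting Iterations in $\R^d$}
Suppose that the normalized step size $\bs_t=d\sigma_t/\|m_t\|$ lies in a
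suitable window. Then $\log\|m_t\|$ drops by $1/d$ with constant
probability, so only $O(dL+1)$ such iterations are expected. Outside the
window, the success rule pushes $\bs_t$ back towards it. The difficulty is
that $\bs_t$ also changes when $m_t$ moves, and by an unbounded amount.

Our observation is that this disturbance need not be estimated step by
step. On the logarithmic scale, its sum over all iterations but the last
is less than $L$ in every run, and the disturbance in the last iteration
is irrelevant. What remains to be averaged is the update of $\sigma_t$,
which takes only two values.

\paragraph{Related work}
J\"agersk\"upper obtained runtime bounds of the same order for a variant
with periodic step size updates \cite{Jag}, and lower bounds for general
isotropic sampling \cite{JagLower}. Auger and Hansen \cite{AH} proved
asymptotic linear convergence with Markov chains. The method of \cite{AAG}
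was extended to larger function classes in \cite{MA,AAGM,MFSA}, and its
truncated drift theorem remains in use \cite{HUS,KS}. Recently He
\cite{He} proved an upper bound of the same order under the
Polyak--\L{}ojasiewicz condition with the help of a Gaussian coupling. These
drift analyses all combine the error and a step size penalty in one weighted
potential.

From \cite{AAG} we keep the window, the penalty and the success
probabilities, which are part of the statement to be proved. We also keep
the use of the law of large numbers for large $d$. Counting iterations by
type is a known technique for direct search and line search with random
directions or models, see Gratton et al.\ \cite{GRVZ} and Cartis and
Scheinberg \cite{CS}. In particular, our count inside the window follows
the pattern of \cite[Lemmas~2.1 and~2.4]{CS}. There the step size is
compared with a fixed threshold. Here the thresholds move with $\|m_t\|$,
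and the observation above is what handles this.

\paragraph{Outline}
Section~\ref{sec:sums} contains two facts on sums up to the hitting time,
and Section~\ref{sec:success} treats success probabilities. In
Section~\ref{sec:counting} we state the estimates behind the upper and the
lower bound, and then the main theorem. The appendix contains the proofs.

\paragraph{Notation}
We write $a=\log\alpha$, and $\Phi$ for the standard normal distribution
function. The $\sigma$-algebra $\F_t$ is generated by $x_0,\dots,x_{t-1}$,
so it determines $(m_t,\sigma_t)$. Sums over $t$ start at $0$. Every
dimension $d\ge1$ is allowed. We discard the null event that some $m_t$
is zero.

\section{Sums up to the Hitting Time}\label{sec:sums}

The \emph{progress} of iteration $t$ is
$g_t=\log(\|m_t\|/\|m_{t+1}\|)\ge0$. It telescopes, so for every integer
$k\ge0$,
\begin{equation}\label{eq:budget}
 \sum_{t<k}g_t<L \quad\Longleftrightarrow\quad k<T_\epsilon .
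\end{equation}
We pass from single runs to expectations by the conditional form of
Wald's identity.

\begin{lemma}\label{lem:wald}
Let $\tau$ be a stopping time. If the random variables $X_t$ are
non-negative, or if they and $\tau$ are bounded, then
\[
 \E\Big[\sum_{t<\tau}X_t\Big]=\E\Big[\sum_{t<\tau}\E[X_t\mid\F_t]\Big].
\]
\end{lemma}

\section{Probability of Success and of Progress}\label{sec:success}

For $\gamma\ge0$ and $s>0$ let
\[
 P_\gamma(s)=\Pr\Big(\big\|e_1-\tfrac sd\,z\big\|\le e^{-\gamma}\Big),
 \qquad z\sim\Normal(0,I),\quad e_1=(1,0,\dots,0).
\]
By rotation invariance, given $\F_t$, iteration $t$ succeeds with
probability $P_0(\bs_t)$, and for $\gamma>0$ it has $g_t\ge\gamma$ with
probability $P_\gamma(\bs_t)$. In \cite{AAG} the function $P_\gamma$ is
called $p^{\mathrm{succ}}_{r,d}$, with $r=1-e^{-\gamma}$.

\begin{lemma}\label{lem:success}
\leavevmode
\begin{enumerate}
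\item[(a)] $P_\gamma$ is positive and continuous. $P_0$ is non-increasing,
with limits $1/2$ at $0$ and $0$ at $\infty$.
\item[(b)] For $0<p_u<p_\ell<1/2$ there are $0<s_-<s_+$ such that
$P_0(s_-)>p_\ell$ and $P_0(s_+)<p_u$ for all $d$.
\item[(c)] For any $0<s_-<s_+$ there is $c>0$ such that $P_{2/d}(s)\ge c$
for all $s\in[s_-,s_+]$ and all $d$.
\end{enumerate}
\end{lemma}

Parts (b) and (c) are needed only to read off how the bounds depend
on~$d$.

\section{Penalty and Counting}\label{sec:counting}

\subsection{Penalty Function}

We call $[\ell,u]\subset(0,\infty)$ a \emph{window} if it meets the
conditions of \cite{AAG}, namely
\[
 p_\ell:=P_0(\ell)>\tfrac15,\qquad p_u:=P_0(u)<\tfrac15,\qquad
 u/\ell\ge\alpha^{5/4}.
\]
With a window we associate the positive numbers
\[
 \delta=\min\Big\{\frac{5p_\ell-1}4,\ \frac{1-5p_u}4\Big\},\qquad
 q_\gamma=\min_{s\in[\ell,u]}P_\gamma(s),
\]
and the penalty
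\[
 h(s)=\max\Big\{0,\ \log\frac{\alpha\ell}{s},\ \log\frac{\alpha^{1/4}s}{u}\Big\}.
\]
Since $\alpha\ell\le\alpha^{-1/4}u$, the penalty is the distance from
$\log s$ to the interval $[\log(\alpha\ell),\log(\alpha^{-1/4}u)]$, a
description also found in \cite{He}. In particular,
\begin{equation}\label{eq:lip}
 |h(s)-h(s')|\le|\log(s/s')| .
\end{equation}

\subsection{Iterations Inside and Outside the Window}

The two counts described in the introduction give the following bound.

\begin{proposition}\label{prop:count}
For every window and every $\gamma>0$,
\begin{equation}\label{eq:count}
 \E[T_\epsilon]\le\Big(1+\frac1\delta\Big)\frac{L/\gamma+1}{q_\gamma}
 +\frac{h(\bs_0)+L}{a\delta}.
\end{equation}
\end{proposition}

The ratio $(L/\gamma+1)/q_\gamma$ bounds the expected number of iterations
inside the window. Outside the window the success rule removes penalty at
expected rate at least $a\delta$. The penalty to be removed has three
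sources: $h(\bs_0)$ from the start, at most $a$ from each step size update
inside the window, and at most $L$ from the motion of $m_t$.

\subsection{Maximal Progress}

No step size makes a Gaussian sample better than a uniform point of the
ball of improving solutions, which is the idealized step of pure adaptive
search \cite{ZS}.

\begin{lemma}\label{lem:ball}
Let $x\sim\Normal(m,\sigma^2I)$ in $\R^d$ with $\sigma>0$, and let
$0<\rho<1$. Then $\Pr(\|x\|\le\rho\|m\|)\le\rho^d$.
\end{lemma}

The proof uses the classical description of a ball by a ratio of distances,
due to Apollonius. We know of no source for the lemma, but it is elementary
and may well have been noticed before. With $\rho=e^{-\gamma}$ it gives
\begin{equation}\label{eq:progress}
 \E[g_t\mid\F_t]=\int_0^\infty P_\gamma(\bs_t)\,\mathrm{d}\gamma
 \le\int_0^\infty e^{-d\gamma}\,\mathrm{d}\gamma=\frac1d .
\end{equation}
For $d\ge2$, this is the estimate that \cite{AAG} derives from the
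hit-and-run algorithm.

\subsection{Bounds on the Expected Hitting Time}

The upper bound of \cite{AAG} has parameters $A>0$ and $0<v<1$. In our
notation, the potential and the drift constant in that bound are
\[
 V(\theta_0)=\log\|m_0\|+v\,h(\bs_0),\qquad
 B=\min\Big\{Ap^*-\tfrac54va,\ va\delta\Big\},\qquad
 p^*=q_{A/(1-v)} .
\]
We need them only to state the result in its original form.

\begin{theorem}\label{thm:main}
Consider the (1+1)-ES on the sphere function, with $d\ge1$, $\alpha>1$,
$\sigma_0>0$ and $0<\epsilon<\|m_0\|$.
\begin{enumerate}
\item[(i)] For every window and all $A>0$ and $0<v<1$ with $B>0$,
\[
 d\,\big(\log\|m_0\|-\log\epsilon\big)\ \le\ \E[T_\epsilon]\ \le\
 \frac{V(\theta_0)-\log\epsilon+A}{B}.
\]
\item[(ii)] Let $da>1$, and choose $A=1/d$ and $v=p'/(2da)$ with
$p'=q_{a/(da-1)}$. Then $B=\delta p'/(2d)>0$. For fixed $\alpha$, $p_\ell$
and $p_u$ we have $B\in\Theta(1/d)$.
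\item[(iii)] There is a constant $C$, depending only on $\alpha$, such that
\[
 dL\ \le\ \E[T_\epsilon]\ \le\ C\,\big(dL+1+|\log\bs_0|\big).
\]
\end{enumerate}
\end{theorem}

This contains \cite[Theorem~3]{AAG}. The upper bound there is (i) with
$A=1/d$, and the lower bound there is $dL/4-1/2$. The parameters in (ii)
are those of \cite[Proposition~3]{AAG}. The condition $da>1$ is implicit in
that proposition, since it says that the rate $r'=1-e^{-a/(da-1)}$ used
there is defined and lies in $[0,1)$. Part (iii) needs no such condition.
It yields
\[
 \E[T_\epsilon]\in\Theta\big(d\log(\|m_0\|/\epsilon)\big)
\]
whenever the start-up cost $1+|\log\bs_0|$, which the asymptotic formula in
\cite{AAG} suppresses, is $O(dL)$. For given $\|m_0\|$ and $\sigma_0$ this
holds uniformly in $d$ and $\epsilon$, as long as $L$ is bounded away from
zero.

\section{Discussion and Conclusion}

We have proved the hitting time bounds of \cite{AAG} with the same
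constants in the upper bound and a better constant in the lower bound.
The table shows what has taken the place of each main step of the original
proof.

\begin{center}
\begin{tabular}{@{}p{0.52\linewidth}p{0.42\linewidth}@{}}
\toprule
Step in \cite{AAG} & Here\\
\midrule
Two drift theorems (Theorems 1 and 2) & Wald's identity\\[2pt]
Integrability of the potential and of its truncation (Proposition 1,
Lemma 3) & Not needed: all summands are bounded or non-negative\\[2pt]
Truncated drift of the joint potential (Proposition 2) & Two counts, each
averaging a two-valued variable\\[2pt]
Hit-and-run, Wallis integrals and a correlation inequality (Lemma 4) & One
affine change of variables\\
\bottomrule
\end{tabular}
\end{center}

The distinction between small, suitable and large step sizes remains, as it
is the mechanism of the success rule. However, we never have to ask into
which of these ranges a move of $m_t$ takes the algorithm. That question,
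together with the truncation, accounts for most of the original case
analysis. The weight $v$ also plays no role in the probabilistic argument:
the single inequality \eqref{eq:count} implies the original bound for every
admissible weight.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:wald}]
Since $\{t<\tau\}\in\F_t$, we have
$\E[\mathbf 1_{\{t<\tau\}}X_t]=\E[\mathbf 1_{\{t<\tau\}}\E[X_t\mid\F_t]]$.
Sum over $t$. The sum commutes with the expectation because its terms are
non-negative or finite in number.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:success}]
With $Q=\|z\|^2/d$ we have
\begin{equation}\label{eq:square}
 \big\|e_1-\tfrac sd\,z\big\|^2=1-\tfrac sd\,(2z_1-sQ).
\end{equation}
(a) $P_\gamma(s)$ is the integral of the density of
$\Normal(e_1,(s/d)^2I)$ over a fixed ball, so it is positive and continuous.
By \eqref{eq:square}, $P_0(s)=\Pr(2z_1/Q\ge s)$, which gives the rest.

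By (a), finitely many dimensions can always be accommodated, by widening
$[s_-,s_+]$ in (b) and by decreasing $c$ in (c). So it suffices to let
$d\to\infty$, where $Q\to1$ by the law of large numbers.

(b) We have $P_0(s)\to\Phi(-s/2)$. This limit exceeds $p_\ell$ for small $s$
and is less than $p_u$ for large $s$.

(c) If $2z_1\ge s_+Q+4/s_-$, then \eqref{eq:square} is at most
$1-4/d\le e^{-4/d}$ for every $s\in[s_-,s_+]$. Hence $P_{2/d}(s)$ is at
least the probability of this event, which tends to
$\Phi(-s_+/2-2/s_-)>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Fix an integer $n\ge1$ and let $\tau=\min\{T_\epsilon,n\}\ge1$. Let $N$ be
the number of $t<\tau$ with $\bs_t\in[\ell,u]$. By \eqref{eq:budget},
\begin{equation}\label{eq:last}
 \sum_{t<\tau-1}g_t<L .
\end{equation}

\emph{Inside the window.} By \eqref{eq:last}, at most $L/\gamma+1$
iterations $t<\tau$ have $g_t\ge\gamma$. When $\bs_t\in[\ell,u]$, this event
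has conditional probability at least $q_\gamma$. Lemma~\ref{lem:wald},
applied to its indicator, gives
\begin{equation}\label{eq:inside}
 q_\gamma\,\E[N]\le L/\gamma+1 .
\end{equation}

\emph{Outside the window.} Let $\hs_t=d\sigma_{t+1}/\|m_t\|$ be the new step
size normalized by the \emph{old} distance, and let
$D_t=h(\bs_t)-h(\hs_t)$. Since $\bs_{t+1}=e^{g_t}\hs_t$, \eqref{eq:lip}
gives $h(\bs_{t+1})-h(\hs_t)\le g_t$. With $h\ge0$ and \eqref{eq:last}, every
run therefore satisfies
\begin{equation}\label{eq:telescope}
 \sum_{t<\tau}D_t
 =h(\bs_0)-h(\hs_{\tau-1})+\sum_{t<\tau-1}\big(h(\bs_{t+1})-h(\hs_t)\big)
 \le h(\bs_0)+L .
\end{equation}
The variable $\xi_t=\log(\hs_t/\bs_t)$ equals $a$ after a success and $-a/4$
after a failure, so $\E[\xi_t\mid\F_t]=a\,(5P_0(\bs_t)-1)/4$.
\begin{itemize}
\item If $\bs_t<\ell$, then $\bs_t,\hs_t\le\alpha\ell$, so $D_t=\xi_t$.
As $P_0(\bs_t)\ge p_\ell$, we get $\E[D_t\mid\F_t]\ge a\delta$.
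\item If $\bs_t>u$, then $\bs_t,\hs_t\ge\alpha^{-1/4}u$, so $D_t=-\xi_t$.
As $P_0(\bs_t)\le p_u$, we get $\E[D_t\mid\F_t]\ge a\delta$.
\item In every iteration, $|D_t|\le|\xi_t|\le a$ by \eqref{eq:lip}.
\end{itemize}
Lemma~\ref{lem:wald} now turns \eqref{eq:telescope} into
\[
 a\delta\,\E[\tau-N]-a\,\E[N]\le h(\bs_0)+L .
\]
Solving for $\E[\tau]$ and inserting \eqref{eq:inside} bounds $\E[\tau]$ by
the right-hand side of \eqref{eq:count}. Monotone convergence as
$n\to\infty$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Every $y\in\R^d$ with $\|y\|\le\rho\|m\|$ satisfies
\[
 \|y-m\|^2-\|y/\rho-\rho m\|^2
 =(1-\rho^2)\big(\|m\|^2-\|y\|^2/\rho^2\big)\ge0 .
\]
The density $\varphi$ of $\Normal(0,\sigma^2I)$ is a decreasing function of
the norm. Hence
\[
 \Pr(\|x\|\le\rho\|m\|)
 =\int_{\|y\|\le\rho\|m\|}\varphi(y-m)\,\mathrm{d}y
 \le\int_{\R^d}\varphi(y/\rho-\rho m)\,\mathrm{d}y=\rho^d . \qedhere
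\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound in (i) and (iii).} We may assume that $T_\epsilon$ is
almost surely finite. Then \eqref{eq:budget}, Lemma~\ref{lem:wald} and
\eqref{eq:progress} give
$L\le\E\big[\sum_{t<T_\epsilon}g_t\big]\le\E[T_\epsilon]/d$.

\emph{Upper bound in (i).} The definition of $B$ gives $B/(a\delta)\le v$
and $B(1+1/\delta)\le B+va\le Ap^*$. Multiplying \eqref{eq:count} with
$\gamma=A/(1-v)$ by $B$, we obtain
\[
 B\,\E[T_\epsilon]\le(1-v)L+A+v\big(h(\bs_0)+L\big)
 =V(\theta_0)-\log\epsilon+A .
\]

\emph{Part (ii).} Since $0<v<1/(da)<1$, we have $A/(1-v)\le a/(da-1)$, and
so $p^*\ge p'$. With $va=p'/(2d)$ and $\delta<1/4$ this gives
$Ap^*-\frac54va\ge 3p'/(8d)\ge va\delta$. Thus $B=va\delta=\delta p'/(2d)$.
For fixed $p_\ell$ and $p_u$, the number $\delta$ is constant, and in every
dimension the window lies in the interval $[s_-,s_+]$ of
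Lemma~\ref{lem:success}(b). Once $da\ge2$ we have $a/(da-1)\le2/d$, so
$c\le p'\le1$ by Lemma~\ref{lem:success}(c). Hence $B\in\Theta(1/d)$.

\emph{Upper bound in (iii).} Take $[s_-,s_+]$ from
Lemma~\ref{lem:success}(b) for the probabilities $1/10$ and $3/10$, and
increase $s_+$ until $s_+/s_-\ge\alpha^{5/4}$. This interval is a window in
every dimension, with $\delta\ge1/8$ and, by Lemma~\ref{lem:success}(c),
$q_{2/d}\ge c$. By \eqref{eq:lip}, $h(\bs_0)\le h(1)+|\log\bs_0|$. So
\eqref{eq:count} with $\gamma=2/d$ gives
\[
 \E[T_\epsilon]\le\frac9c\Big(\frac{dL}2+1\Big)
 +\frac8a\big(h(1)+|\log\bs_0|+L\big),
\]
where $a$, $c$ and $h(1)$ depend only on $\alpha$.
\end{proof}

\end{document}
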